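\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\def\RR{{\mathbb R}}
\def\GP{{\mathcal{GP}}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}

\title{A Short Proof of R\'enyi Differential Privacy\\
for Gaussian Process Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Maciazek's R\'enyi differential-privacy bound for a
sample path drawn from a Gaussian process (GP) posterior when both covariates
and responses are private. The constants, the range of orders and the
generality are those of the original theorem. The proof shows that the two
records in which neighbouring datasets differ affect only a two-dimensional
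component of the path. On that plane each posterior has precision equal to the
identity plus a rank-one term, and the bound follows from maximising a scalar
quadratic and expanding a $2\times2$ determinant. The argument applies directly
to the law of the whole path. It also identifies an example in which the bound
holds with equality at every admissible order.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A draw from a Bayesian posterior is random, and this randomness can hide
individual training records in the sense of differential privacy (DP)
\citep{wang15,geumlek17}. For Gaussian process (GP) regression the draw is a
function, and replacing one record changes both its mean and its covariance.
\citet[Theorem~3.1]{maciazek26} proved a R\'enyi-DP bound that accounts for
both changes and holds uniformly over all finite sets of evaluation points.

The original proof compares the two posterior covariance matrices on an
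arbitrary test set. These matrices can be large and singular, and most of the
work goes into controlling them. We avoid forming them. The likelihood of a
record depends on the path through a single value, so all the information about
a replaced record lies in two Gaussian coordinates. It is enough to compare the
laws of those coordinates.

\paragraph{Threat Model and Main Contributions}
We keep the model of \citet{maciazek26}. The kernel and hyperparameters are
public, every record is private, and the adversary may evaluate the released
path anywhere.
\begin{enumerate}
\item We prove the bound at full strength (Theorem~\ref{thm:main}) in two steps:
a reduction to the plane by Bayes' rule (Lemma~\ref{lem:reduction}) and one
Gaussian integral (Lemma~\ref{lem:plane}). The only property of R\'enyi
divergence that we quote is the data-processing inequality.
\item We read off the equality case from the proof. The bound is attained for
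every dataset size, and its range of orders cannot be extended
(Proposition~\ref{prop:tight}).
\end{enumerate}

\paragraph{Prior Work}
The theorem, the use of the common core and the choice of norm for the
sensitivity are due to \citet{maciazek26}, whose Appendix~A contains the only
earlier proof we know. That proof starts from the one-point update formulas and
derives two-sided semidefinite comparisons of the covariances. It identifies a
common support so that the Gaussian divergence formula of \citet{gil13} can be
used with pseudoinverses and pseudodeterminants. It then locates the eigenvalues
of a rank-two perturbation, and removes the test set using an interpolation
inequality of \citet{hall13}.

Our tools have precedents. Splitting a GP into a finite-dimensional part and an
independent remainder is standard in inducing-point methods \citep{shi20}, where
the corresponding reduction of Kullback--Leibler divergences is also known
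\citep{matthews16}. \citet{ye24} observe experimentally that leave-one-out
leakage from a GP is concentrated at the differing input. \citet{zhou26} express
the R\'enyi divergence of general neighbouring posteriors through the likelihood
ratio of the differing records. \citet{wang19} analyses posterior sampling in
ridge regression using rank-one updates and leverage scores. For centred
Gaussians whose covariances differ by rank one, \citet[Lemma~1]{lev25} use a
scalar monotonicity argument like the one that ends our proof.

\section{PROBLEM SETUP}\label{sec:setup}

Let $k$ be a positive semidefinite kernel on a set $\Omega_X$ and let
$\sigma,r>0$. The prior is $\GP(0,\sigma^2k)$, viewed as a law on
$\RR^{\Omega_X}$ with the cylinder $\sigma$-algebra, and the model noise
variance is $\sigma^2r^2$. By Bayes' rule, the posterior $\Pi_D$ given a dataset
$D=(X,\boldsymbol y)$ is the prior reweighted by one likelihood factor
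\begin{equation}\label{eq:likelihood}
\ell_{x,y}(f):=\exp\left(-\frac{(y-f(x))^2}{2\sigma^2r^2}\right)
\end{equation}
for each record $(x,y)$ of $D$, and then normalised. This is the usual posterior
$\GP(\mu_D,\sigma^2k_D)$ \citep[Chapter~2]{rasmussen06}, with
\begin{align*}
\mu_D(u)&=k(u,X)\left(k(X,X)+r^2I\right)^{-1}\boldsymbol y,\\
k_D(u,v)&=k(u,v)-k(u,X)\left(k(X,X)+r^2I\right)^{-1}k(X,v).
\end{align*}
Its marginal on a finite test set $X_T$ is written $\Pi_D(X_T)$.

Fix any class of admissible datasets of size $n$. Two of them are neighbours,
$D\sim D'$, if
\[
D=D_-\cup\{(x,y)\},\qquad D'=D_-\cup\{(x',y')\}
\]
for a \emph{common core} $D_-$ of $n-1$ records, counted with multiplicity. Let
$\cH_-$ be the reproducing kernel Hilbert space of $k_{D_-}$ and put
$h_u:=k_{D_-}(\cdot,u)$. Thus $g(u)=\langle g,h_u\rangle$ for every $g\in\cH_-$,
and $k_{D_-}(u,v)=\langle h_u,h_v\rangle$.

For $\alpha>1$, the R\'enyi divergence of laws $P,Q$ with densities $p,q$
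relative to a common measure is
\[
D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.
\]
Releasing a draw from $\Pi_D$ is $(\alpha,\varepsilon)$-R\'enyi-DP (RDP) if
$D_\alpha(\Pi_D\|\Pi_{D'})\le\varepsilon$ whenever $D\sim D'$ \citep{mironov17}.
The \emph{data-processing inequality} states that applying the same randomised
map (Markov kernel) to $P$ and $Q$ cannot increase $D_\alpha(P\|Q)$
\citep[Theorem~1 and Example~2]{vanerven14}.

\section{R\'ENYI-DP BOUND FOR GP POSTERIOR SAMPLING}\label{sec:bounds}

The bound depends on two quantities, both measured relative to the common core.

\begin{definition}[\citealp{maciazek26}]\label{def:scales}
The posterior variance scale and the posterior mean sensitivity are
\[
V_n(r):=\sup_{|D_-|=n-1}\ \sup_{u\in\Omega_X}k_{D_-}(u,u),
\qquad
\Delta_n(r):=\sup_{D\sim D'}\|\mu_D-\mu_{D'}\|_{\cH_-}.
\]
\end{definition}

\paragraph{Main RDP Bound.}
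The inequality between the outer terms below is Theorem~3.1 of
\citet{maciazek26}. We read $r^2/0$ as $\infty$. We may take $V_n(r)$ and
$\Delta_n(r)$ to be finite, since otherwise that inequality asserts nothing.

\begin{theorem}\label{thm:main}
Put $\tau:=V_n(r)/r^2$ and let $1<\alpha<1+r^2/V_n(r)$. For all neighbours
$D\sim D'$ of size $n$ and all finite $X_T\subset\Omega_X$,
\begin{equation}\label{eq:main}
\begin{split}
D_\alpha\bigl(\Pi_D(X_T)\,\|\,\Pi_{D'}(X_T)\bigr)
&\le D_\alpha(\Pi_D\|\Pi_{D'})\\
&\le-\frac{\log\left(1-\frac{\alpha(\alpha-1)\tau^2}{1+\tau}\right)}{2(\alpha-1)}
+\frac\alpha2\,\frac{1+\tau}{1-(\alpha-1)\tau}
\left(\frac{\Delta_n(r)}{\sigma}\right)^2 .
\end{split}
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. It takes place in the span of
$h_x$ and $h_{x'}$, where the core posterior, once centred and divided by
$\sigma$, is a standard Gaussian. Adding the record at $x$ changes the precision
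from $I$ to $I+aa^T$ with $a=h_x/r$, and likewise for $x'$. The R\'enyi
integrand is then a Gaussian bump. The maximum of its exponent gives the mean
term of \eqref{eq:main}, and its width and normalisation give the logarithmic
term.

\paragraph{Tightness.}
Every estimate in the proof is an equality when $h_x$ and $h_{x'}$ are
orthogonal and of maximal length, and the mean moves by the maximal amount along
$h_{x'}$. Appendix~\ref{app:tight} realises this configuration.

\begin{proposition}\label{prop:tight}
For all $n\ge1$, $\sigma,r>0$ and $\Delta\ge0$ there are a kernel with unit
diagonal and a class of datasets with $V_n(r)=1$ and $\Delta_n(r)=\Delta$ for
which the following holds. For one pair $D\sim D'$ and one two-point test set,
\eqref{eq:main} holds with equality throughout for every $1<\alpha<1+r^2$, and
the divergence is infinite for every $\alpha\ge1+r^2$.
\end{proposition}

Hence no smaller function of $\alpha$, $\tau$ and $\Delta_n(r)/\sigma$ is a
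valid bound. This complements \citet[Appendix~B.3]{maciazek26}, where the
logarithmic term is shown to be of the right order as $r\to\infty$ for a broad
class of kernels.

\section{DISCUSSION AND LIMITATIONS}\label{sec:discussion}

The simplification comes from working with precisions in the geometry of
$\cH_-$. The covariance comparisons of the original proof shrink to the
observation $I\preceq I+aa^T\preceq(1+\|a\|^2)I$, and its eigenvalue analysis is
replaced by the sign of one term in a $2\times2$ determinant. Every matrix we
invert is positive definite, so the treatment of singular supports disappears.
Euclidean distance in the plane is already the norm that defines $\Delta_n(r)$,
so no interpolation inequality is needed. The updated means and covariance
kernels are never computed.

We do not revisit the estimates of $V_n(r)$ and $\Delta_n(r)$ for particular
kernels, which are needed to turn \eqref{eq:main} into a numerical guarantee.
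Proposition~\ref{prop:tight} concerns the general bound only. Further
information about the kernel or the responses can give better ones, as
\citet{maciazek26} shows for the one-dimensional exponential kernel.

\paragraph{Conclusions}
For a fixed pair of neighbouring datasets, a GP posterior path is a
post-processing of a Gaussian vector in at most two dimensions. The RDP bound
and its equality case both follow from an elementary calculation for that
vector.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{PROOF OF THE RDP BOUND}\label{app:proof}

Fix neighbours $D=D_-\cup\{(x,y)\}$ and $D'=D_-\cup\{(x',y')\}$, and set
\[
a:=h_x/r,\qquad b:=h_{x'}/r,\qquad E:=\operatorname{span}\{a,b\}\subset\cH_- .
\]
With the inner product of $\cH_-$, the space $E$ is Euclidean of dimension
$j\le2$, and we use matrix notation in an orthonormal basis. For $m,m'\in E$
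consider the Gaussian laws on $E$
\begin{equation}\label{eq:PQ}
P:=\cN(m,A^{-1}),\qquad Q:=\cN(m',B^{-1}),\qquad
A:=I+aa^T,\qquad B:=I+bb^T .
\end{equation}
If $j=0$, these are point masses and determinants on $E$ equal $1$.

\begin{lemma}[Reduction to the plane]\label{lem:reduction}
There are $m,m'\in E$ with $\sigma(m-m')=\mu_D-\mu_{D'}$ and a single randomised
map that sends $P$ to $\Pi_D$ and $Q$ to $\Pi_{D'}$.
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection of $\cH_-$ onto $E$ and let $Z$ be a
standard Gaussian vector in $E$. As a random function,
$Z(u)=\langle Z,h_u\rangle$ has covariance $\langle\pi h_u,\pi h_v\rangle$. Let
$R$ be an independent centred GP with covariance
$\langle h_u-\pi h_u,h_v-\pi h_v\rangle$. The two covariances add up to
$k_{D_-}(u,v)$, so
\[
f:=\mu_{D_-}+\sigma(Z+R)
\]
has law $\Pi_{D_-}$. Reweighting the law of $(Z,R)$ by $\ell_{x,y}(f)$ therefore
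gives $f$ the law $\Pi_D$.

Since $h_x\in E$, we have $R(x)=0$ almost surely, and hence
\[
\ell_{x,y}(f)=\exp\left(-\tfrac12(\eta-a^TZ)^2\right),
\qquad \eta:=\frac{y-\mu_{D_-}(x)}{\sigma r}.
\]
This weight involves only $Z$. After reweighting, $R$ keeps its law and remains
independent of $Z$, while $Z$ has density proportional to
$\exp(-\frac12\|z\|^2-\frac12(\eta-a^Tz)^2)$. This is a Gaussian with precision
$A$ and some mean $m\in E$. Thus the randomised map
$z\mapsto\mu_{D_-}+\sigma(z+R)$ sends $P$ to $\Pi_D$, and taking means gives
$\mu_D=\mu_{D_-}+\sigma m$. Since $h_{x'}\in E$ as well, the same argument with
the same map applies to $(x',y')$.
\end{proof}

\begin{lemma}[Divergence in the plane]\label{lem:plane}
Let $P,Q$ be as in \eqref{eq:PQ}, with $\|a\|^2,\|b\|^2\le\tau$ and
$\|m-m'\|\le\rho$. If $\beta:=\alpha-1>0$ and $\beta\tau<1$, then
\[
2\beta\,D_\alpha(P\|Q)\le
-\log\left(1-\frac{\alpha\beta\tau^2}{1+\tau}\right)
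+\frac{\alpha\beta(1+\tau)}{1-\beta\tau}\,\rho^2 .
\]
\end{lemma}

\begin{proof}
Put $s:=\|a\|^2$ and $t:=\|b\|^2$, so that $\det A=1+s$ and $\det B=1+t$. The
densities satisfy
$p^\alpha q^{-\beta}=(2\pi)^{-j/2}(1+s)^{\alpha/2}(1+t)^{-\beta/2}e^{F/2}$, where
\[
F(z):=\beta(z-m')^TB(z-m')-\alpha(z-m)^TA(z-m).
\]
The quadratic part of $F$ is $-z^TMz$, with
$M:=I+\alpha aa^T-\beta bb^T\succeq(1-\beta\tau)I\succ0$. Hence
$F(z)=\max F-(z-z_*)^TM(z-z_*)$ for some $z_*$, and integrating gives
\begin{equation}\label{eq:exact}
2\beta\,D_\alpha(P\|Q)=\max F+\log\frac{(1+s)^\alpha(1+t)^{-\beta}}{\det M}.
\end{equation}

\emph{The maximum.} Write $w:=\|z-m\|$. Using $A\succeq I$,
$B\preceq(1+\tau)I$ and $\|z-m'\|\le w+\rho$, and then completing the square in
$w$, we get
\begin{equation}\label{eq:max}
F(z)\le\beta(1+\tau)(w+\rho)^2-\alpha w^2
=\frac{\alpha\beta(1+\tau)}{1-\beta\tau}\rho^2
-(1-\beta\tau)\left(w-\frac{\beta(1+\tau)\rho}{1-\beta\tau}\right)^2 .
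\end{equation}
So $\max F$ is at most the $\rho^2$ term of the lemma.

\emph{The determinant.} The identity $\det(I+UW)=\det(I+WU)$, with $U=(a,b)$ and
$W=(\alpha a,-\beta b)^T$, gives
\begin{equation}\label{eq:det}
\det M=\det\begin{pmatrix}1+\alpha s&\alpha\,a^Tb\\-\beta\,a^Tb&1-\beta t\end{pmatrix}
=(1+\alpha s)(1-\beta t)+\alpha\beta(a^Tb)^2 .
\end{equation}
Dropping the last term bounds the logarithm in \eqref{eq:exact} by
$g_\alpha(s)+g_{-\beta}(t)$, where
\[
g_\gamma(u):=\log\frac{(1+u)^\gamma}{1+\gamma u},
\qquad
g_\gamma'(u)=\frac{\gamma(\gamma-1)u}{(1+u)(1+\gamma u)} .
\]
For both $\gamma=\alpha$ and $\gamma=-\beta$ we have
$\gamma(\gamma-1)=\alpha\beta>0$ and $1+\gamma u>0$ on $[0,\tau]$. Thus both
functions are nondecreasing there, and
\[
g_\alpha(s)+g_{-\beta}(t)\le g_\alpha(\tau)+g_{-\beta}(\tau)
=\log\frac{1+\tau}{(1+\alpha\tau)(1-\beta\tau)}
=-\log\left(1-\frac{\alpha\beta\tau^2}{1+\tau}\right).\qedhere
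\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} and data processing,
\[
D_\alpha\bigl(\Pi_D(X_T)\,\|\,\Pi_{D'}(X_T)\bigr)
\le D_\alpha(\Pi_D\|\Pi_{D'})\le D_\alpha(P\|Q).
\]
By Definition~\ref{def:scales}, $\|a\|^2=k_{D_-}(x,x)/r^2\le\tau$, likewise
$\|b\|^2\le\tau$, and $\|m-m'\|\le\Delta_n(r)/\sigma$. Apply
Lemma~\ref{lem:plane} with $\rho=\Delta_n(r)/\sigma$ and divide by
$2(\alpha-1)$.
\end{proof}

\section{TIGHTNESS OF THE RDP BOUND}\label{app:tight}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $\Omega_X=\{1,2,3\}$ with $k(u,v)=1$ if $u=v$ and $k(u,v)=0$ otherwise. Put
$Y:=(1+r^2)\Delta$ and admit all datasets made of copies of $(1,0)$, $(2,Y)$ and
$(3,0)$. The three function values are independent under every posterior. An
input observed $i$ times has $k_D(u,u)=r^2/(i+r^2)$, so $V_n(r)=1$ and
$\tau=r^{-2}$.

The posterior mean vanishes at inputs $1$ and $3$. At input $2$ it equals
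$iY/(i+r^2)$ after $i$ observations there. If two neighbours have different
means, they therefore contain $i$ and $i+1$ copies of $(2,Y)$ for some $i\ge0$,
their core contains $i$ copies, and
\[
\|\mu_D-\mu_{D'}\|_{\cH_-}
=\frac{|\mu_D(2)-\mu_{D'}(2)|}{\sqrt{k_{D_-}(2,2)}}
=\frac{Yr}{(i+1+r^2)\sqrt{i+r^2}} .
\]
This is largest at $i=0$, so $\Delta_n(r)=Y/(1+r^2)=\Delta$.

Now let $D_-$ be $n-1$ copies of $(3,0)$, let $D$ add $(1,0)$, let $D'$ add
$(2,Y)$, and take $X_T=\{1,2\}$. After rescaling by $1/\sigma$, the laws
$\Pi_D(X_T)$ and $\Pi_{D'}(X_T)$ are the laws $P,Q$ of \eqref{eq:PQ} on $\RR^2$
with
\[
a=\sqrt\tau\,e_1,\qquad b=\sqrt\tau\,e_2,\qquad m=0,\qquad m'=\rho\,e_2,
\qquad \rho=\Delta/\sigma .
\]
Here $s=t=\tau$ and $a^Tb=0$, so the estimates following \eqref{eq:det} are
equalities. Moreover,
\[
F(ve_1-we_2)=-(1+\alpha\tau)v^2+\beta(1+\tau)(w+\rho)^2-\alpha w^2 .
\]
If $\beta\tau<1$, then \eqref{eq:max} is an equality on the ray $v=0$, $w\ge0$,
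which contains the maximiser of its right-hand side. Hence \eqref{eq:main} holds
with equality. If $\beta\tau\ge1$, then $\beta(1+\tau)\ge\alpha$, so
$F\ge-(1+\alpha\tau)v^2$ on the half-plane $w\ge0$ and $\int e^{F/2}=\infty$.
\end{proof}

\end{document}
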